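# Limits of Spectral Clustering with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner, Samadi, Awasthi and Morgenstern added linear fairness constraints to spectral clustering (SC). They proved that their algorithms recover a planted fair clustering when the $h$ groups have equal sizes and the $k$ clusters have equal sizes. We determine how far this guarantee extends to unequal sizes. For two groups and equal clusters we find a sharp threshold: on one side the algorithms recover the planted clustering, and on the other they put an entire group into a single cluster. Every imbalance between the groups allows the second outcome. For normalized SC, an arbitrarily small imbalance between the clusters can cause a failure that no geometric rounding of the embedding repairs, including fair $k$-means. With equal groups and $k\ge3$, such roundings need exactly $(k-2)h+2$ eigenvectors in the worst case.

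## 1. Introduction

Chierichetti et al. (2017) call a clustering fair if each cluster has the demographic composition of the whole data set. Kleindessner et al. (2019) brought this notion to graph data by restricting the eigenvectors of SC to a subspace. Their relaxation has become a standard method for fair graph partitioning, and their variant of the stochastic block model (SBM) a standard benchmark.

The model allows groups and clusters of any sizes, but their recovery theorem requires equal sizes. It therefore excludes every population that contains a minority. Their experiments suggest that the requirement matters little, at least for normalized SC. They also propose using fair $k$-means in the last step to obtain exact fairness, and they ask about the price of exact fairness. This leaves two questions: a) *Are equal sizes needed?* and b) *If so, can a better last step make up for their absence?*

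We answer both within their model:

- We characterize the parameters at which their guarantee remains true, apart from one boundary case (Theorem 1). It holds for all connection probabilities if and only if the groups are equal (unnormalized SC), or both the groups and the clusters are equal (normalized SC).

- For two groups and equal clusters, we determine the output under exact $k$-means (Theorem 2). Away from an explicit threshold, it is either the planted clustering or a clustering in which $k-1$ clusters have vanishing balance. With a 60/40 population and $k\ge8$, unnormalized fair SC gives the second outcome for *all* admissible connection probabilities.

- We prove a lower bound against all geometric roundings of the normalized embedding, even roundings chosen with knowledge of the planted clustering (Theorem 3). For example, let $h\ge k-1$. There are instances whose planted clustering is exactly fair and has NCut value at most $\varepsilon$, while fair $k$-means returns NCut value at least $k-2-\varepsilon$. A random clustering has value about $k-1$. We also find the exact number of eigenvectors that removes the obstruction.

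**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones vector, and $X_i$ for row $i$ of a matrix $X$. "With high probability" means with probability tending to one. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability.

## 2. Spectral Clustering with Fairness Constraints

Consider a graph on $V=[n]=V_1\dot\cup\cdots\dot\cup V_h$ with adjacency matrix $W$, degree matrix $D$ and Laplacian $L=D-W$. A clustering is a partition into nonempty sets $\hat C_1,\dots,\hat C_k$. Its quality is measured by

$$\operatorname{NCut}=\sum_{j=1}^k\frac{\operatorname{Cut}(\hat C_j,V\setminus\hat C_j)}{\operatorname{vol}(\hat C_j)},\qquad \operatorname{balance}(\hat C_j)=\min_{s\ne t}\frac{|\hat C_j\cap V_s|}{|\hat C_j\cap V_t|},$$

where Cut counts the edges between two sets and vol sums degrees. A cluster that misses a group has balance zero.

Let $\mathcal N\subset\mathbb R^n$ be the space of vectors that have the same mean on every group. Put $B=I$ for *unnormalized* and $B=D$ for *normalized* fair SC. A *constrained eigenvector* with eigenvalue $\lambda$ is a nonzero $x\in\mathcal N$ with

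$$Lx-\lambda Bx\in\mathcal N^\perp. \tag{1}$$

Every vector in $\mathcal N^\perp$ is constant on each group. Fix a $B$-orthonormal basis of constrained eigenvectors, ordered by increasing eigenvalue and starting with a constant vector. Let $H^{(r)}$ have the first $r$ of them as columns. Algorithms 2 and 3 of Kleindessner et al. (2019) apply $k$-means to the rows of $H^{(k)}$.

## 3. Geometric Roundings

We next define a large class of replacements for $k$-means. The *point* of vertex $i$ is row $i$ of $H^{(r)}$ without its constant first coordinate.

A clustering is **$Q$-geometric for $H^{(r)}$** if, for each group $V_s$, there are at most $Q$ nonzero polynomials on $\mathbb R^{r-1}$ of degree at most $Q$ with the following property. If each polynomial has the same nonzero sign at the points of two vertices of $V_s$, then these vertices lie in the same cluster.

The polynomials may differ between groups and may depend on the graph in any way. A clustering that is $Q$-geometric for $H^{(r)}$ is also $Q$-geometric for $H^{(r+1)}$.

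**Lemma 1** (Fair $k$-means is geometric). *Suppose a clustering minimizes the $k$-means cost of the rows of $H^{(r)}$, subject to arbitrary constraints on the numbers $|\hat C_j\cap V_s|$. Then it is $k^2$-geometric.*

*Proof.* Fix $s$ and two clusters that meet $V_s$, with centroids $z$ and $z'$. Let $x$ and $x'$ be points of $V_s$ in these two clusters. Swapping them preserves the constraints, so $(x-x')\cdot(z-z')\ge0$. If $z\ne z'$, a hyperplane therefore weakly separates the two clusters within $V_s$.

If $z=z'$, swapping distinct points and recomputing the centroids would lower the cost. Hence all these points coincide, and we take any hyperplane through them. One hyperplane per pair of clusters suffices. ∎

## 4. Analysis on the Stochastic Block Model with Unequal Sizes

We use the model of Kleindessner et al. (2019). Fix $k,h\ge2$ and rational probability vectors $\pi\in(0,1)^k$ and $\eta\in(0,1)^h$. The planted clusters $C_1,\dots,C_k$ satisfy $|C_l\cap V_s|=\pi_l\eta_sn$, so they are exactly fair. We call the sets $C_l\cap V_s$ *blocks*.

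Fix $1>a>b>c>d>0$. Distinct vertices $i,j$ are joined independently with probability $\tau P_{ij}$, where $P_{ij}$ is given by

| | same cluster | different clusters |
|---|---|---|
| same group | $a$ | $b$ |
| different groups | $c$ | $d$ |

Either $\tau=1$, or $\tau\to0$ with $\tau n/\ln^2n\to\infty$. The *error* of a clustering is the fraction of misclassified vertices under the best permutation of its labels.

We call an algorithm *robustly consistent* if, for every $M>0$, the largest error among all $(1+M)$-approximate solutions of its $k$-means step is $o(1)$. Theorem 1 of Kleindessner et al. gives this property for both algorithms when $\pi$ and $\eta$ are uniform.

To state the general answer, put

$$g_s=b\eta_s+d(1-\eta_s),\qquad w_s=(a-b)\eta_s+(c-d)(1-\eta_s).$$

Expanding gives

$$g_sw_t-g_tw_s=(ad-bc)(\eta_t-\eta_s). \tag{2}$$

Thus $\kappa=w_s/g_s$ is independent of $s$ exactly when $\eta$ is uniform or $ad=bc$. We call this the *proportional case*. In this case, for $u\in\mathbb R^k$ with $\bar u=\sum_l\pi_lu_l$, define

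$$R(u)=\frac{\bar u^2+\kappa\sum_l\pi_l^2u_l^2}{\sum_l\pi_l(1+\kappa\pi_l)u_l^2},\qquad R_-=\min_{u\ne0}R(u),\qquad R_+=\max_{u\neq0,\ \bar u=0}R(u).$$

Finally, let $T$ be the $h\times h$ stochastic matrix with $T_{ss}=(a-b)\eta_s/w_s$ and $T_{st}=(c-d)\eta_t/w_s$ for $t\ne s$. It is reversible with respect to the weights $\eta_sw_s$. Let $\nu<1$ be its second largest eigenvalue.

**Theorem 1** (Range of the original guarantee).

*(a) Unnormalized fair SC is robustly consistent if and only if $\eta$ is uniform.*

*(b) Outside the proportional case, normalized fair SC is not robustly consistent. In the proportional case, it is robustly consistent if $\nu R_+<R_-$, and it is not if $\nu R_+>R_-$. It is robustly consistent for all $a>b>c>d$ if and only if both $\pi$ and $\eta$ are uniform.*

*(c) If all edges inside groups are deleted first, normalized fair SC is robustly consistent for all $\pi,\eta,a,b,c,d$.*

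An algorithm that is not robustly consistent might still succeed when $k$-means is solved exactly. We now decide when this happens for $h=2$ and uniform $\pi$.

Put $B_s=1$ for unnormalized and $B_s=g_s+w_s/k$ for normalized fair SC. Number the groups so that $g_1/B_1\le g_2/B_2$, and write

$$p=\eta_1,\qquad q=\eta_2,\qquad K=p+kq,\qquad \zeta=(c-d)/k.$$

Define $\rho\in(0,1]$ and $\rho_*\in(0,1)$ by

$$\frac{g_1+\zeta q(1-\rho)}{B_1}=\frac{g_2+\zeta p(1-1/\rho)}{B_2},\qquad p(1-\rho_*)^2=\rho_*^2+\frac pK. \tag{3}$$

In each equation the left side decreases and the right side increases on $(0,1]$. Comparing the endpoints shows that there is exactly one solution.

**Theorem 2** (Sharp threshold between recovery and segregation). *Let $h=2$, let $\pi$ be uniform, and run either algorithm with exact $k$-means.*

*(a) If $\rho>\rho_*$, the error is $o(1)$.*

*(b) If $\rho<\rho_*$, then up to $o(n)$ vertices the output consists of*

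$$C_l\cup V_2\ \text{ for one } l,\qquad\text{and}\qquad C_{l'}\cap V_1\ \text{ for all } l'\ne l.$$

*In particular, $k-1$ clusters have balance $o(1)$.*

**Corollary 1** (Every imbalance allows segregation). *In the setting of Theorem 2, let $\eta_1\ne\eta_2$. The following statements hold up to $o(n)$ vertices.*

*(a) If $k|\eta_1-\eta_2|\ge1+3/(k-1)$, then for all $a>b>c>d$, unnormalized fair SC puts the larger group into one cluster.*

*(b) Fix any $k\ge2$ and $a>b>d$. If $c$ is close enough to $d$, then unnormalized fair SC puts the larger group into one cluster, and normalized fair SC puts the smaller group into one cluster.*

The failure in Theorem 2 arises in the $k$-means step. With unequal clusters, the embedding itself can fail.

**Theorem 3** (Lower bound for all geometric roundings). *Let $k\ge3$, $h\ge2$, let $\eta$ be uniform, and consider normalized fair SC.*

*(a) For every $m\in[k-2]$ and $\varepsilon>0$ there are constants $a>b>c>d$ and a vector $\pi$ with $\max_l\pi_l\le(1+\varepsilon)\min_l\pi_l$ such that the following holds with high probability, for every fixed $Q$. The planted clustering has NCut value at most $\varepsilon$. Every clustering that is $Q$-geometric for $H^{(mh+1)}$ has*

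$$\text{error}\ \ge\ \frac{k-m-1}{k}-\varepsilon. \tag{4}$$

*If all its clusters have balance at least $\beta$, it also has*

$$\operatorname{NCut}\ \ge\ k-\frac{h(m+1)}{1+(h-1)\beta}-\varepsilon. \tag{5}$$

*(b) For all $\pi$ and $a>b>c>d$, with high probability some $k^2$-geometric clustering for $H^{((k-2)h+2)}$ has error $o(1)$.*

Some remarks on these results:

1. The original algorithm uses $k$ eigenvectors, so Theorem 3(a) applies with $m=\lceil(k-1)/h\rceil$. By Lemma 1, the optimal exactly fair $k$-means clustering then has NCut value at least $k-m-1-\varepsilon$. Its approximation ratio relative to the best exactly fair clustering is unbounded, already for $k=3$ and $h=2$.

2. Taking $m=k-2$ shows that $(k-2)h+1$ eigenvectors do not suffice for recovery. By part (b), one more eigenvector does suffice. Part (b) asserts the existence of a rounding, which is the exact converse of part (a).

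3. By Theorem 1(c), the planted clustering is easy to recover in all these instances. The lower bounds concern the method.

The proofs are in the appendix. For Theorem 2, the embedding converges to two concentric simplices, and we solve $k$-means exactly on this configuration with a dual certificate.

For Theorem 3, the constraints remove the vectors that depend only on the group, but they keep products of a cluster vector with a group vector. Each contrast involving a large cluster therefore occupies $h$ eigenvectors, and contrasts among the small clusters are displaced. A rounding could still try to magnify the random fluctuations of the embedding. We exclude this by proving that the fluctuations have the same nondegenerate Gaussian limit in all small clusters.

## 5. Related Work

**Spectral clustering and stochastic block model.** Guattery and Miller (1998) used symmetric graphs and graph products to prove lower bounds for spectral separators, including ones that use several eigenvectors. Nadler and Galun (2006) showed that leading eigenvectors can miss clusters at different scales, and Goldberg et al. (2008) studied related failures in manifold learning. The displacement behind Theorem 3 is of this general kind. Here it survives the fairness constraints and occurs in random graphs with nearly equal clusters.

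Bhaskara et al. (2024) give semirandom models in which unnormalized spectral bisection succeeds and normalized bisection fails. Clusters that spread along rays, as in Theorem 2, are familiar from degree-corrected models (Qin and Rohe, 2013).

Our perturbation arguments follow Lei and Rinaldo (2015). The fluctuation analysis is in the spirit of the central limit theorems of Tang and Priebe (2018). Lemma 7 is a uniformity statement of the type studied by Ranga Rao (1962).

**Fairness.** The closest work is Kleindessner et al. (2019). They observed experimentally that their unnormalized algorithm fails under strong imbalance, while the normalized one succeeded. Gupta and Dukkipati (2022) extend the guarantee to individual-level constraints, assuming equal clusters and a regular representation graph.

Wang et al. (2023) and Tonin et al. (2025) develop faster methods for the normalized relaxation. Our results apply to any method that computes its optimum. Li et al. (2023) combine a different embedding with a fair rounding step. Mu et al. (2020) and Hehir et al. (2022) recover communities in block models with observed covariates by other spectral methods, so recoverability with unequal sizes is not itself new. We know of no earlier inconsistency theorem or rounding lower bound for fair SC in its own model.

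## 6. Examples

The failures occur at moderate parameter values. The following statements are consequences of the proofs; we ran no simulations.

- Let $\eta=(0.4,0.6)$, with $k\ge8$ equal clusters. By Corollary 1(a), unnormalized fair SC puts the majority into one cluster for all admissible probabilities.

- Let $\eta=(0.75,0.25)$, with five equal clusters and $(a,b,c,d)=(0.9,0.3,0.25,0.2)$. Then $\rho_*=\sqrt{10.5}-3$, and the two sides of (11) below are $0.0525$ and about $0.046$. Normalized fair SC puts the minority into one cluster.

- Let $\eta=(\frac12,\frac12)$, $\pi=(\frac12,\frac14,\frac14)$ and $(a,b,c,d)=(0.8,0.4,0.1,0.05)$. Condition (12) below reads $\frac79\cdot\frac4{15}>\frac15$. Every geometric rounding of the normalized $H^{(3)}$ has error at least $\frac14-o(1)$.

## 7. Discussion

The assumption of equal sizes is essential to the original guarantee. Without it, fair SC can confine a group to one cluster, and enforcing fairness during rounding can give a cut almost as bad as a random one.

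Several cases remain open. Theorem 1 does not treat $\nu R_+=R_-$, and Theorem 2 does not treat $\rho=\rho_*$ or more than two groups. The construction in Theorem 3 uses small clusters of exactly equal size, and it does not cover postprocessing that moves individual vertices according to their edges. Finally, deleting the edges inside groups repairs the method in this model, but discards much of the data. It would be useful to find a relaxation that keeps these edges and is consistent for all sizes.

# Appendix

## A. Proofs of Theorems 1–3

The proof has five parts. Part 1 describes the expected eigenproblem, and Part 2 compares it with the observed one. Parts 3, 4 and 5 prove the three theorems. Parts 1 and 2 also hold when $a=b=0$ and $c>d>0$.

**Notation.** Put $N=\tau n$ and $\omega=\sqrt{\ln n/N}$, so that $\omega^2=o(N^{-1/2})$. From now on, $W$, $D$ and $L$ are divided by $N$. For vectors and matrices with $n$ rows we use $\langle X,Y\rangle=X^TY/n$ and $\|X\|^2=\operatorname{Tr}\langle X,X\rangle$. These conventions only rescale the embedding. We write $\|\cdot\|_{\rm op}$ for the operator norm.

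### Part 1: The expected eigenproblem

Let $\mathcal W=(P_{ij}/n)$, where $P_{ii}=a$. Let $\mathcal D$ be the diagonal matrix of its row sums, which equal $g_s+w_s\pi_l$ on $C_l\cap V_s$. Put $\mathcal L=\mathcal D-\mathcal W$, and let $\mathcal B$ be $I$ or $\mathcal D$ according to the algorithm. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of (1) with $\mathcal L,\mathcal B$ in place of $L,B$.

Let $\mathcal F$ be the space of vectors that are constant on blocks. The vector $u\otimes v\in\mathcal F$ takes the value $u_lv_s$ on $C_l\cap V_s$. The space $\mathcal C=\{u\otimes\mathbf 1\}$ is spanned by the indicators of the planted clusters. Direct summation gives, on $C_l\cap V_s$,

$$\mathcal W(u\otimes\mathbf 1)=g_s\bar u+w_s\pi_lu_l,\qquad \mathcal W(u\otimes v)=\pi_lu_l\,w_s(Tv)_s\quad\text{if }\bar u=0. \tag{6}$$

We have $\mathcal F^\perp\subset\mathcal N$, and $\mathcal W$ vanishes on $\mathcal F^\perp$. The eigenvalues on $\mathcal F^\perp$ are $g_s+w_s\pi_l$ in the unnormalized case and $1$ in the normalized case. Their multiplicities tend to infinity. Hence each $\lambda_j$ is independent of $n$ for large $n$. If $\lambda_j<\lambda_{j+1}$, the first $j$ eigenvectors lie in $\mathcal F$, and their block values can be chosen independently of $n$.

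**Lemma 2.** *In the proportional case, let $v_1=\mathbf 1,v_2,\dots,v_h$ be eigenvectors of $T$, orthogonal for the weights $\eta_sg_s$, with eigenvalues $1,\nu_2=\nu,\dots,\nu_h$. Then*

$$\mathcal N=\mathcal C\ \oplus\ \bigoplus_{j=2}^h\{u\otimes v_j:\bar u=0\}\ \oplus\ \mathcal F^\perp,$$

*and the summands are orthogonal for both $\mathcal W$ and $\mathcal D$. The quotient $\langle x,\mathcal Wx\rangle/\langle x,\mathcal Dx\rangle$ equals $R(u)$, $\nu_jR(u)$ and $0$ on the three kinds of summand.*

*Proof.* Write $[v,v']=\sum_s\eta_sg_sv_sv'_s$. Since $\mathcal D=g_s(1+\kappa\pi_l)$ on $C_l\cap V_s$,

$$\langle u'\otimes v_i,\mathcal D(u\otimes v_j)\rangle=[v_i,v_j]\sum_l\pi_l(1+\kappa\pi_l)u_lu'_l.$$

If $j=1$ or $\bar u=0$, then (6) gives

$$\langle u'\otimes v_i,\mathcal W(u\otimes v_j)\rangle=\nu_j[v_i,v_j]\Big(\bar u\,\bar u'+\kappa\sum_l\pi_l^2u_lu'_l\Big),$$

where $\nu_1=1$. This proves the orthogonality and the formulas for the quotient. The summands lie in $\mathcal N$, and their dimensions add up to $n-h+1=\dim\mathcal N$. ∎

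In the normalized case, the eigenvalues of this quotient are the numbers $1-\lambda_j$. The algorithm selects the largest ones.

### Part 2: Deviation from the expected eigenproblem

We use two published results.

- Lei and Rinaldo (2015, Theorem 5.2): if edges are independent with probabilities at most $N/n$, and $N\ge\ln n$, then with high probability the unscaled adjacency matrix is within $O(\sqrt N)$ of its expectation in operator norm.
- Yu et al. (2015, Theorem 2): suppose $t$ consecutive eigenvalues of a symmetric matrix are separated from the others by a gap $\gamma>0$. A symmetric perturbation $E$ moves their orthonormal eigenvector matrix by at most $2^{3/2}\sqrt t\,\|E\|_{\rm op}/\gamma$ in Frobenius norm, up to an orthogonal transformation.

The first result, together with Bernstein's inequality and a union bound for the degrees, gives

$$\|W-\mathcal W\|_{\rm op}+\|D-\mathcal D\|_{\rm op}=O(\omega). \tag{7}$$

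**Lemma 3.** *The $j$-th observed eigenvalue is $\lambda_j+O(\omega)$. Suppose that $i\le j$ are fixed, that $\lambda_j<\lambda_{j+1}$, and that $i=1$ or $\lambda_{i-1}<\lambda_i$. Let $H$ and $X$ contain the observed and expected eigenvectors with indices $i,\dots,j$. Then $\|HU-X\|=O(\omega)$ for some orthogonal matrix $U$.*

*Proof.* Compress all matrices to $\mathcal N$. With high probability, the spectra of $B$ and $\mathcal B$ lie in a fixed compact subinterval of $(0,\infty)$. On such matrices the inverse square root is Lipschitz in operator norm. By (7), $B^{-1/2}LB^{-1/2}$ is therefore within $O(\omega)$ of $\mathcal B^{-1/2}\mathcal L\mathcal B^{-1/2}$. Apply Weyl's inequality and the second result above, and multiply the eigenvectors by $B^{-1/2}$ and $\mathcal B^{-1/2}$, respectively. ∎

**Lemma 4.** *If an algorithm is robustly consistent, then $\mathcal C$ is spanned by expected eigenvectors for $\lambda_1,\dots,\lambda_k$. If $\lambda_k<\lambda_{k+1}$, the converse holds.*

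*Proof.* Write $H=H^{(k)}$, and assume robust consistency. A clustering with $k-1$ singletons has error bounded away from zero. So for each $M$, with high probability it is not a $(1+M)$-approximation. Its cost is at most $\|H\|^2$, which is bounded by a constant with high probability. As $M$ is arbitrary, the optimal cost is $o(1)$.

An optimal clustering has error $o(1)$, so its clusters have linear size and bounded centroids. Give every vertex of $C_l$ the centroid matched to $C_l$. This defines a matrix $X'$ with columns in $\mathcal C$ and $\|H-X'\|=o(1)$. By (7) and Lemma 3,

$$\langle X',\mathcal BX'\rangle=I_k+o(1),\qquad \operatorname{Tr}\langle X',\mathcal LX'\rangle=\lambda_1+\dots+\lambda_k+o(1).$$

By compactness, some $\mathcal B$-orthonormal basis of $\mathcal C$ attains the minimum trace $\lambda_1+\dots+\lambda_k$. The equality case of Ky Fan's principle gives the first claim.

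For the converse, Lemma 3 gives $\|HU-X\|=o(1)$, where $X$ has $k$ distinct rows, one for each planted cluster. Replace each row of $HU$ by its centroid in a $(1+M)$-approximate solution, and call the result $\hat H$. Then $\|\hat H-HU\|\le\sqrt{1+M}\,\|X-HU\|$, so $\|\hat H-X\|=o(1)$. Thus all but $o(n)$ vertices have their centroid within $o(1)$ of their row of $X$. There are only $k$ centroids, so the error is $o(1)$. ∎

### Part 3: Proving Theorem 1

**(a)** By (6), $\mathcal L(u\otimes\mathbf 1)$ equals $g_s(u_l-\bar u)$ on $C_l\cap V_s$. If $\eta$ is not uniform, then $g_s$ is not constant. For $u\ne0$ with $\bar u=0$, this vector then lies in $\mathcal N\setminus\mathcal C$. Hence $\mathcal C$ is not spanned by constrained eigenvectors, and Lemma 4 excludes robust consistency.

If $\eta$ is uniform, write $g_s=g$ and $w_s=w$. The decomposition in Lemma 2 is then also orthogonal for $I$. The eigenvalues on $\mathcal C$ are $0$ and $g$. By (6), the Rayleigh quotient of $\mathcal L$ is at least $g+(1-\nu)w\min_l\pi_l$ on the middle summands. It is at least $g+w\min_l\pi_l$ on $\mathcal F^\perp$. Both bounds exceed $g$, so Lemma 4 gives robust consistency.

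**(b)** Outside the proportional case, suppose that a nonconstant $x=u\otimes\mathbf 1$ is a constrained eigenvector with eigenvalue $\lambda$. By (1) and (6),

$$g_s(1-\lambda)u_l-w_s\lambda\pi_lu_l$$

is independent of $l$ for every $s$. Two of the vectors $(g_s,w_s)$ are linearly independent. Hence $(1-\lambda)u_l$ is independent of $l$, which forces $\lambda=1$. But (6) gives $\langle x,\mathcal Wx\rangle>0$, so $\lambda<1$. This contradiction and Lemma 4 prove the first claim. The claims about $\nu R_+$ and $R_-$ follow from Lemmas 2 and 4, since $R_->0$.

It remains to prove the last claim. If $\pi$ and $\eta$ are uniform, then $R_+=R_-=\kappa/(k+\kappa)$, so $\nu R_+<R_-$. If $\eta$ is not uniform, any choice with $ad\ne bc$ fails.

Suppose $\pi$ is not uniform. For $\kappa>0$ and $0<\sigma<1/(1+\kappa)$, take

$$a=\tfrac12,\qquad b=\frac a{1+\kappa},\qquad c=\sigma a,\qquad d=\sigma b. \tag{8}$$

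These parameters are admissible, and $w_s/g_s=\kappa$. As $\sigma\to0$, the function $R$ stays fixed while $T\to I$ and $\nu\to1$. It therefore suffices to show $R_+>R_-$.

Otherwise every nonzero $u$ with $\bar u=0$ minimizes $R$, and so is an eigenvector of $R$ with eigenvalue below $1$. It is then orthogonal to the eigenvector $\mathbf 1$, whose eigenvalue is $1$. Thus $\sum_l\pi_l(1+\kappa\pi_l)u_l=0$ whenever $\sum_l\pi_lu_l=0$. This forces $\pi$ to be uniform, a contradiction.

**(c)** Deleting these edges gives the model with $a=b=0$. It is proportional, with $\kappa=(c-d)/d$. The quadratic form of $T$ is

$$\sum_s\eta_sw_sv_s(Tv)_s=(c-d)\Big[\Big(\sum_s\eta_sv_s\Big)^2-\sum_s\eta_s^2v_s^2\Big].$$

It is negative definite on a hyperplane, so $\nu<0$. Lemmas 2 and 4 complete the proof. ∎

### Part 4: Proving Theorem 2 and Corollary 1

We first solve the limiting $k$-means problem. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and put $z_l=e_l-\mathbf 1/k$. Consider $k$ *outer* points $z_l$ of weight $p$ and $k$ *inner* points $\rho z_l$ of weight $q$, where $0<\rho\le1$.

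The *planted* partition pairs $z_l$ with $\rho z_l$. A *segregated* partition joins all inner points to one outer point and leaves the other outer points as singletons.

**Lemma 5.** *Among partitions of these points into at most $k$ parts, the planted partition is the only minimizer of the weighted $k$-means cost if $\rho>\rho_*$. The segregated partitions are the only minimizers if $\rho<\rho_*$.*

*Proof.* Consider a part with $i\ge1$ outer and $j\ge1$ inner points, in which $t$ indices occur in both roles. Put $S=ip+jq$. Splitting its cost into the costs of the two subsets and the cost of merging their centroids gives

$$p(i-1)+q\rho^2(j-1)+\frac{pq}{S}\Big(j+i\rho^2-2\rho t-\frac{ij}{k}(1-\rho)^2\Big).$$

Put $x=(1-\rho)^2$ and $y=\rho^2$. The cost is at least

$$\Phi_{ij}(x,y)=p(i-1)+qy(j-1)+\frac{pq}{S}\cdot\begin{cases}j-i+ix(1-j/k),&i\le j,\\ (i-j)y+jx(1-i/k),&i>j,\end{cases}$$

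with equality exactly when $t=\min(i,j)$. Parts with only one kind of point cost $\Phi_{i0}=p(i-1)$ or $\Phi_{0j}=qy(j-1)$.

From now on we treat $x$ and $y$ as independent real variables. Every $\Phi_{ij}$ is nondecreasing in both. The planted and segregated partitions cost, respectively,

$$(k-1)q\cdot px\qquad\text{and}\qquad(k-1)q\cdot(y+p/K). \tag{9}$$

*A certificate at the threshold.* Suppose $px=y+p/K$ and $x\le1$. Define

$$\alpha=(1-1/k)pqx,\qquad \gamma=p-\frac pK=\frac{(k-1)pq}{K},\qquad E_{ij}=\Phi_{ij}-\gamma(i-1)-\alpha j.$$

We claim that $E_{ij}\ge0$ for every nonempty part, with equality only if $(i,j)$ is $(1,0)$, $(1,1)$, $(1,k)$ or $(0,k)$. Since $K<k$, the claim for parts with one kind of point follows from

$$E_{i0}=\frac{(i-1)p}{K},\qquad E_{0j}=pq(k-j)\Big(\frac1K-\frac xk\Big).$$

For $1\le i\le j$, use $S=i+(j-i)q$ to get

$$\begin{aligned}\frac{E_{ij}}{pq}&=\frac{(i-1)p}{qK}+(j-i)\Big(\frac{1-qx(1-j/k)}{S}-\frac1K\Big)\\ &\ge\frac{p}{KS}\Big(\frac{i(i-1)}q+q(k-1)(j-i)(1-j/k)\Big).\end{aligned}$$

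The inequality uses $x\le1$ and the identity $K(p+qj/k)-S=p\,[\,q(k-1)(1-j/k)-(i-1)\,]$. The last expression is nonnegative, and it vanishes only if $i=1$ and $j\in\{1,k\}$.

For $i>j\ge1$, use $S=j+(i-j)p$ and $x/k\le1/K$ to get

$$\frac{E_{ij}}{pq}=\frac{i-1}{qK}-\frac{j-1}{K}-\frac{i-j}{S}\Big(\frac pK+\frac{jqx}{k}\Big)\ge\frac{i-j}{K}\Big(1-\frac{p+jq}{S}\Big)>0.$$

This proves the claim. Summing over a partition with $k'\le k$ parts gives

$$\sum\Phi_{ij}\ge\gamma(k-k')+k\alpha\ge k\alpha.$$

*General $\rho$.* Starting from the true values, decrease $x$ if $px>y+p/K$, and decrease $y$ otherwise, until $px=y+p/K$. The certificate allows $y$ to be negative. No $\Phi_{ij}$ increases, and the resulting $k\alpha$ is the smaller of the two original costs in (9). So that cost is optimal.

Any minimizer must have $k$ parts, all of the four listed types, with $t=\min(i,j)$. No part has two outer points, so each has exactly one. The partition is therefore planted or segregated. Comparing (9) with the definition of $\rho_*$ decides which. ∎

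*Proof of Theorem 2.* For $\bar u=0$, equation (6) gives $\mathcal L(u\otimes v)=u\otimes Av$, where

$$(Av)_1=g_1v_1+\zeta q(v_1-v_2),\qquad (Av)_2=g_2v_2+\zeta p(v_2-v_1).$$

By (3), $v=(1,\rho)$ solves $(Av)_s=\lambda B_sv_s$ for some $\lambda>0$. The off-diagonal entries of $A$ are negative. By the Perron–Frobenius theorem, $\lambda$ is the strictly smaller eigenvalue of this $2\times2$ problem. Testing with coordinate vectors gives

$$\lambda\le\frac{g_s+\zeta(1-\eta_s)}{B_s}<\frac{g_s+w_s/k}{B_s},\qquad s=1,2.$$

The numbers on the right are the eigenvalues on $\mathcal F^\perp$. Thus $\lambda_k<\lambda_{k+1}$, and the first $k$ expected eigenvectors span $\mathbf 1$ and $\{u\otimes(1,\rho):\bar u=0\}$. Up to an isometry and scaling, their rows are the weighted points of Lemma 5, with $V_1$ outside and $V_2$ inside.

A clustering of $V$ defines a fractional assignment $f$ of the $2k$ blocks to $k$ clusters. Its cost $J(f)$ on the expected embedding is a minimum of linear functions of $f$, taken over centers in a compact set. So $J$ is continuous and concave on a product of simplices.

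If a minimizer of $J$ were not a vertex of this polytope, all vertices of the smallest face containing it would be minimizers. Two of them would differ in the assignment of one block. Lemma 5 excludes this, because the minimizing vertices all have part sizes $(2,\dots,2)$, or all have part sizes $(k+1,1,\dots,1)$, and moving one point destroys either pattern. So the minimizers of $J$ are exactly those in Lemma 5.

The square root of the cost of a fixed clustering is 1-Lipschitz in the embedding. By Lemma 3, an optimal clustering of the observed rows has $J(f)\le\min J+o(1)$. By compactness, $f$ is within $o(1)$ of a minimizer. ∎

*Proof of Corollary 1.* By the monotonicity in (3), $\rho<\rho_*$ is equivalent to

$$\frac{g_2}{B_2}-\frac{g_1}{B_1}>\zeta(1-\rho_*)\Big(\frac q{B_1}+\frac p{\rho_*B_2}\Big).$$

In the unnormalized case, $p<q$. The equation for $\rho_*$ is $q\rho_*^2+2p\rho_*=p-p/K$. It implies

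$$(1-\rho_*)\Big(q+\frac p{\rho_*}\Big)=1+\frac p{K\rho_*}=1+\frac{\rho_*+2p/q}{k-1}.$$

The condition becomes

$$k(b-d)(q-p)>(c-d)\Big(1+\frac{\rho_*+2p/q}{k-1}\Big). \tag{10}$$

Since $b>c$ and $\rho_*+2p/q<3$, this proves (a).

In the normalized case, (2) turns the condition into

$$(ad-bc)(p-q)>(c-d)(1-\rho_*)\Big(qB_2+\frac{pB_1}{\rho_*}\Big). \tag{11}$$

For $c$ near $d$ we have $ad>bc$, so our numbering of the groups gives $p>q$. As $c\downarrow d$, the right sides of (10) and (11) tend to zero, while the left sides have positive limits. This proves (b). ∎

### Part 5: Proving Theorem 3

Here $\eta$ is uniform, and we write $g_s=g$ and $w_s=w$. The matrix $T$ is symmetric, and all its eigenvalues other than $1$ equal $\nu$.

**The construction.** Let $\pi_l=\pi_+$ for $l\le m$ and $\pi_l=\pi_-$ for $l>m$, where $\pi_+>\pi_-$. Put

$$V_-=\bigcup_{l>m}C_l,\qquad \delta=g+w\pi_-,\qquad \theta=\frac{w\pi_-}{\delta}=\frac{\kappa\pi_-}{1+\kappa\pi_-}.$$

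Call $u\in\mathbb R^k$ *symmetric* if it is constant on $\{l>m\}$. Call it a *small contrast* if it is supported on $\{l>m\}$ and sums to zero. These two subspaces are complementary, and they are orthogonal for both quadratic forms in $R$.

Small contrasts have $R(u)=\theta$. The numerator of $R$ minus $\theta$ times its denominator is

$$\bar u^2+\pi_+\big(\kappa\pi_+-\theta(1+\kappa\pi_+)\big)\sum_{l\le m}u_l^2,$$

which is positive definite on symmetric vectors. So the minimum $R_{\rm sym}$ of $R$ over symmetric vectors exceeds $\theta$.

Use the parameters (8). First choose $\pi_+/\pi_-$ close to $1$, then $\kappa$ large, and finally $\sigma$ so small that

$$\nu R_{\rm sym}>\theta. \tag{12}$$

Split the first $h$ summands of Lemma 2 into symmetric parts and small contrasts. The symmetric parts have total dimension $(m+1)+(h-1)m=mh+1$. By (12), the quotient exceeds $\theta$ on them. It is at most $\theta$ on all remaining parts.

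Put $r=mh+1$. We have shown that $\lambda_r<\lambda_{r+1}$ and that the first $r$ expected eigenvectors are constant on each set $V_-\cap V_s$. Also $\lambda_1<\lambda_2$, since all entries of $\mathcal W$ are positive.

**The fluctuations.** The next lemma shows that the small clusters remain mixed at the scale of the noise.

**Lemma 6.** *For each group $s$ there are a nondegenerate Gaussian law $\mu_s$ on $\mathbb R^{r-1}$ and a random invertible affine map of $\mathbb R^{r-1}$ with the following property. For every $l>m$, the empirical distribution of the images of the points of $C_l\cap V_s$ converges weakly, in probability, to $\mu_s$.*

*Proof.* Let $X$ contain the expected eigenvectors $2,\dots,r$, and let $\Lambda=\operatorname{diag}(1-\lambda_2,\dots,1-\lambda_r)$. Its diagonal entries exceed $\theta$. By Lemma 3, a rotation $Y$ of the corresponding observed eigenvectors satisfies $Y=X+\Delta$ with $\|\Delta\|=O(\omega)$. Equation (1) gives

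$$WY=DY\hat\Lambda+G,$$

where $G$ is constant on each group and $\hat\Lambda=\langle Y,WY\rangle=\Lambda+O(\omega)$. Expanding and using (7), we obtain

$$\mathcal D\Delta\Lambda-\mathcal W\Delta=\Xi+\big(\mathcal WX-\mathcal DX\hat\Lambda-G\big)+O(\omega^2), \tag{13}$$

where $\Xi=(W-\mathcal W)X-(D-\mathcal D)X\Lambda$. The term in parentheses is constant on each $V_-\cap V_s$.

Let $I_{ij}$ be the edge indicators. Then

$$\Xi_i=\frac1N\sum_{j\ne i}(I_{ij}-\tau P_{ij})(X_j-X_i\Lambda)+O(1/n). \tag{14}$$

In the average of $\Xi_i$ over a block, each edge has coefficient $O(1/(nN))$. This average has variance $O(N^{-2})$ and mean $O(1/n)$, so it is $o(N^{-1/2})$.

Let $\Pi_1$ be the orthogonal projection onto the span of the vectors $u\otimes v$ with $u$ a small contrast. Let $\Pi_2$ be the orthogonal projection onto the vectors in $\mathcal F^\perp$ supported on $V_-$. Both commute with $\mathcal W$ and $\mathcal D$, and both annihilate $X$ and the parenthesized term in (13). On both ranges, $\mathcal D$ acts as $\delta$. By (6), $\mathcal W$ has norm at most $w\pi_-=\theta\delta$ on the first range. It vanishes on the second.

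The matrix $\Pi_1\Xi$ depends only on the block averages of $\Xi$. Applying $\Pi_1$ to (13) therefore gives

$$\delta(1-\lambda_r-\theta)\|\Pi_1\Delta\|\le\|\Pi_1\Xi\|+O(\omega^2)=o(N^{-1/2}).$$

Applying $\Pi_2$ gives $\delta\,\Pi_2\Delta\Lambda=\Pi_2\Xi+o(N^{-1/2})$. On $V_-$, the matrix $\Pi_2\Xi$ differs from $\Xi$ only by block averages.

On $V_-\cap V_s$, the projection $\Pi_1+\Pi_2$ subtracts the mean over that set. Let $\bar Y_s$ be the mean of $Y$ there, and put

$$Z_i=\sqrt N\,\delta\,(Y_i-\bar Y_s)\Lambda,\qquad i\in V_-\cap V_s.$$

This defines the affine map. The preceding estimates show that

$$\frac1n\sum_{i\in V_-}\big|Z_i-\sqrt N\,\Xi_i\big|^2=o(1). \tag{15}$$

By (14), $\sqrt N\,\Xi_i$ is, up to $o(1)$, a sum of independent centered vectors of length $O(N^{-1/2})$. The Lindeberg theorem gives a centered Gaussian limit $\mu_s$ with covariance

$$\lim_{n\to\infty}\frac1n\sum_jP_{ij}(1-\tau P_{ij})(X_j-X_i\Lambda)^T(X_j-X_i\Lambda).$$

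This matrix is the same for all $i\in V_-\cap V_s$, because exchanging two small clusters preserves $P$ and $X$. It is positive definite, because $0<P_{ij}<1$ and no nontrivial combination of the columns of $X$ is constant.

For $i\ne i'$, the sums $\sqrt N\,\Xi_i$ and $\sqrt N\,\Xi_{i'}$ share only one edge. Removing its contribution, which is $O(N^{-1/2})$, makes them independent. So their images under a bounded Lipschitz function have covariance $O(N^{-1/2})$. By Chebyshev's inequality, the empirical distribution of $\sqrt N\,\Xi_i$ on each small block converges to $\mu_s$ in probability. By (15), the same holds for $Z_i$. ∎

**Lemma 7.** *Let $\mathcal A$ be the class of sets $\{F_1>0,\dots,F_Q>0\}$, where the $F_t$ are nonzero polynomials of degree at most $Q$. If probability measures $\mu^{(n)}$ converge weakly to a measure $\mu$ with a density, then $\sup_{A\in\mathcal A}|\mu^{(n)}(A)-\mu(A)|\to0$.*

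*Proof.* Suppose the difference stays bounded away from zero along sets $A_n$. Normalize the coefficient vectors of their polynomials $F_{t,n}$. Pass to a subsequence along which these converge to nonzero polynomials $F_t$, defining a set $A$.

By Skorokhod's theorem, there are $\xi_n\sim\mu^{(n)}$ and $\xi\sim\mu$ with $\xi_n\to\xi$ almost surely. Both $F_{t,n}(\xi_n)$ and $F_{t,n}(\xi)$ converge to $F_t(\xi)$, which is almost surely nonzero. Hence $\mu^{(n)}(A_n)$ and $\mu(A_n)$ both converge to $\mu(A)$, a contradiction. ∎

**Proof of Theorem 3(a).** Lemma 7 extends to convergence in probability by passing to almost surely convergent subsequences. The class $\mathcal A$ is invariant under invertible affine maps, so we can apply the lemma to the distributions in Lemma 6.

In each group, a $Q$-geometric clustering is constant on each of at most $2^Q$ disjoint cells from $\mathcal A$. These cells have total Gaussian measure one. Each cell therefore contains the same number of points from every small block of that group, up to $o(n)$, and only $o(n)$ of these points lie outside the cells. Uniformly over all $Q$-geometric clusterings, we get

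$$|\hat C_j\cap C_l\cap V_s|=|\hat C_j\cap C_k\cap V_s|+o(n)\qquad\text{for all } j,\ s\text{ and } l>m. \tag{16}$$

*The error.* Let $\hat C_{j(l)}$ be the cluster matched to $C_l$. By (16),

$$\sum_{l>m}|\hat C_{j(l)}\cap C_l|=\sum_{l>m}|\hat C_{j(l)}\cap C_k|+o(n)\le\pi_-n+o(n).$$

The error is thus at least $(k-m-1)\pi_--o(1)$. This gives (4) when $\pi_+/\pi_-$ is close enough to $1$.

*The NCut value.* Let $x_j$ be the indicator of $\hat C_j$. The errors in (7) are operator norm bounds, and $\mathcal D$ is bounded below. Hence, uniformly over all clusterings,

$$\operatorname{NCut}=k-\sum_j\frac{\langle x_j,\mathcal Wx_j\rangle}{\langle x_j,\mathcal Dx_j\rangle}+o(1).$$

For the planted clustering this equals $\sum_l(1-\pi_l)/(1+\kappa\pi_l)+o(1)$, which is below $\varepsilon$ for large $\kappa$.

Now take a $Q$-geometric clustering whose clusters have balance at least $\beta$. Each group makes up at most a fraction $\varphi=1/(1+(h-1)\beta)$ of each cluster. Let $f_{jls}$ be the fraction of $C_l\cap V_s$ that lies in $\hat C_j$. On this block, $\mathcal Wx_j\le a\pi_+f_{jls}/h+b$. Also, every diagonal entry of $\mathcal D$ is at least $a\pi_-/h$. Therefore

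$$\begin{aligned}\frac{\langle x_j,\mathcal Wx_j\rangle}{\langle x_j,\mathcal Dx_j\rangle}&\le\frac{\pi_+}{\pi_-}\sum_{l,s}\frac{|\hat C_j\cap C_l\cap V_s|}{|\hat C_j|}\,f_{jls}+\frac{hb}{a\pi_-}\\ &\le\frac{\pi_+}{\pi_-}\,\varphi\sum_s\max_lf_{jls}+\frac{h}{(1+\kappa)\pi_-}.\end{aligned}$$

By (16), $\max_lf_{jls}\le\sum_{l\le m+1}f_{jls}+o(1)$. Since $\sum_jf_{jls}=1$, summing over $j$ yields

$$\operatorname{NCut}\ge k-\frac{\pi_+}{\pi_-}\,\varphi h(m+1)-\frac{kh}{(1+\kappa)\pi_-}-o(1).$$

This gives (5) when $\pi_+/\pi_-$ is close enough to $1$ and $\kappa$ is large enough. ∎

**Proof of Theorem 3(b).** Let $\pi,a,b,c,d$ now be arbitrary. Let $R_0>0$ be the minimum of $R(u)$ over nonzero $u$ with $\bar u=0$. Let $r_0$ be the number of indices $j$ with $1-\lambda_j\ge R_0$.

On each middle summand of Lemma 2, the quotient takes the value $\nu R_0<R_0$. So each of these $h-1$ summands contributes at most $k-2$ to $r_0$. The space $\mathcal F^\perp$ contributes nothing. Hence

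$$r_0\le k+(h-1)(k-2)=(k-2)h+2,\qquad \lambda_{r_0}<\lambda_{r_0+1}.$$

Let $\mathcal E\subset\mathbb R^k$ be spanned by the eigenvectors of $R$ with eigenvalue at least $R_0$. By the Courant–Fischer theorem, its codimension is at most one. We claim that for any $l\ne l'$, some $u\in\mathcal E$ has $u_l\ne u_{l'}$.

Otherwise $\mathcal E=\{u:u_l=u_{l'}\}$. The omitted eigenvector $u^*$ has eigenvalue $R(u^*)<R_0$. It is orthogonal to $\mathcal E$ for a diagonal inner product, so it is supported on $\{l,l'\}$. Its eigenvalue equation is

$$\overline{u^*}+\kappa\pi_tu^*_t=R(u^*)(1+\kappa\pi_t)u^*_t,\qquad t\in[k].$$

Since $k\ge3$, we can take $t\notin\{l,l'\}$ and obtain $\overline{u^*}=0$. Then $R(u^*)\ge R_0$, a contradiction.

The first $r_0$ expected eigenvectors span a space containing $\{u\otimes\mathbf 1:u\in\mathcal E\}$. By Lemma 3, an affine image of the points of $H^{(r_0)}$ is therefore within $o(1)$, in the norm $\|\cdot\|$, of a matrix that is constant on the planted clusters. By the claim, this matrix has $k$ distinct rows, which do not depend on $n$.

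Assign each vertex to the row nearest to its image. The error is $o(1)$. The assignment is determined by the signs of $\binom k2$ affine functions of the points. With high probability each of them takes both signs, so none is the zero polynomial. The clustering is thus $k^2$-geometric for $H^{(r_0)}$, and hence for $H^{((k-2)h+2)}$. ∎
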